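# Location of the unstable levels in semilinear elliptic control problems with a two-sided state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems governed by a monotone semilinear elliptic equation, with a compact set of control values and the state constraint $|y-y_d|\le\delta$. Above the feasibility threshold $\delta_0$, the optimal cost is known to be stable with respect to $\delta$, with at most countably many exceptions. We prove that no exception is larger than $\kappa\delta_0$, where $\kappa=(1+\tau)/(1-\tau)$ and $\tau<1$ is obtained from one linear equation. No smallness of the nonlinearity is required, and no smaller function of $\tau$ can replace $\kappa$. At every level above $\kappa\delta_0$ there is no relaxation gap and the finite element optimal costs converge.

## 1 INTRODUCTION

This paper deals with a nonconvex control problem for a semilinear elliptic equation, under a pointwise state constraint of level $\delta$. Casas (1996) proved that its finite element solutions accumulate only at optimal relaxed controls, provided that the optimal cost is stable under small changes of $\delta$. He also showed that at most countably many levels above the feasibility threshold $\delta_0$ are unstable. That argument counts the jumps of a monotone function, so it gives no information about a prescribed level. This leaves two questions: where are the unstable levels, and can the stability of a given level be read from the data?

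We answer them for the constraint $|y-y_d|\le\delta$. No unstable level exceeds $\kappa\delta_0$, where $\kappa$ is an explicit constant independent of $y_d$ and of the cost. In particular, every positive level is stable if $y_d$ is an attainable state. Examples with a variable diffusion coefficient show that the formula for $\kappa$ is optimal. Moreover, one monotone equation determines $\delta_0$ up to a factor 2.

Stability conditions were used by Bonnans and Casas (1995) to derive Pontryagin's principle. Their Lipschitz version is again obtained only for almost all levels. Sumin (2000) deduced Lipschitz stability from normality, and normality from a Slater condition in the linear-convex case. For nonlinear equations it is customary to assume a linearized Slater condition at the unknown solution; see, for instance, Karl, Neitzel and Wachsmuth (2020). For differentiable nonlinearities we prove that this condition holds at every feasible control when $\delta>\kappa\delta_0$. Conditions excluding a relaxation gap for ordinary differential equations can be found in Augier, Korda and Rios-Zertuche (2025).

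In convex problems feasibility is restored by moving along a segment towards a Slater point, as in Robinson (1975). We replace the segment by a mixture of two controls whose weight is a relay feedback of the state. The resulting property of the set of states is akin to the paraconvexity of Michael (1959).

## 2 THE OPTIMAL CONTROL PROBLEM

We work under the hypotheses of Casas (1996). The set $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is open, bounded and convex, with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with Lipschitz coefficients, and $\mathcal K\subset\mathbb R^m$ is compact. The functions $f,L:\Omega\times(\mathbb R\times\mathcal K)\to\mathbb R$ are of Carathéodory type, and $f$ is nonincreasing in $y$. For every $M>0$ there are $\psi_M\in L^2(\Omega)$ and $\phi_M\in L^1(\Omega)$ such that
$$|f(x,0,u)|\le\psi_M(x),\quad |f(x,y_1,u)-f(x,y_2,u)|\le\psi_M(x)|y_1-y_2|,\quad |L(x,y_1,u)|\le\phi_M(x)$$
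for $|y_1|,|y_2|\le M$ and $u\in\mathcal K$. We write $\|\cdot\|$ for the maximum norm.

Let $\mathcal U$ be the set of measurable maps $u:\Omega\to\mathcal K$. The equation
$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma \tag{1}$$
has a unique solution $y_u\in H^1_0(\Omega)\cap H^2(\Omega)$, and these solutions are uniformly bounded (Casas, 1996, Theorem 1). We fix $M>0$ such that $\|y_u\|\le M$ for all $u$. For a continuous $g:\bar\Omega\times\mathbb R\to\mathbb R$, the control problem is
$$(P_\delta)\qquad \text{minimize } J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U,\quad g(x,y_u(x))\le\delta\ \ \forall x\in\bar\Omega .$$
Let $\delta_0$ be the infimum of the levels for which a feasible control exists.

**Definition 1** *A level $\delta>\delta_0$ is stable if $\delta'\mapsto\inf(P_{\delta'})$ is continuous at $\delta$, and unstable otherwise.*

Choose $\alpha,\beta\in L^2(\Omega)$, with $0\le\alpha\le\beta$, such that
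$$\alpha(x)\le\frac{f(x,y_1,u)-f(x,y_2,u)}{y_2-y_1}\le\beta(x)\qquad\text{for } -M\le y_1<y_2\le M,\ u\in\mathcal K. \tag{2}$$
This is not an additional assumption, since $\alpha=0$ and $\beta=\psi_M$ will do. Define $\zeta\in H^1_0(\Omega)\cap H^2(\Omega)$, $\tau$ and $\kappa$ by
$$A\zeta+\beta\zeta=\beta-\alpha,\qquad \tau=\|\zeta\|,\qquad \kappa=\frac{1+\tau}{1-\tau}. \tag{3}$$
We will use the maximum principle in the following form, obtained by testing with $v^+$.

**(MP)** If $v\in H^2(\Omega)$, $v\le0$ on $\Gamma$ and $Av\le0$ a.e. in $\{v>0\}$, then $v\le0$.

**Lemma 1** *We have $\zeta\ge0$ and $\tau<1$.*

*Proof.* The first inequality follows from (MP). Let $\eta\in H^1_0(\Omega)\cap H^2(\Omega)$ solve $A\eta=\beta$. Then
$$A(e^{-\eta})=-\beta e^{-\eta}-e^{-\eta}\sum_{i,j}a_{ij}\,\partial_{x_i}\eta\,\partial_{x_j}\eta\le-\beta e^{-\eta}.$$
Hence $v=\zeta-1+e^{-\eta}$ vanishes on $\Gamma$ and satisfies $Av+\beta v\le-\alpha\le0$. By (MP), $\tau\le1-e^{-\|\eta\|}$. □

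**Remark 1** If $f=b(x,u)-c(x)y$, we can take $\alpha=\beta=c$, and then $\kappa=1$. For $A=-\Delta$ in the unit ball of $\mathbb R^3$, with $\alpha=0$ and $\beta=\lambda^2$ constant, we get $\kappa=2\lambda^{-1}\sinh\lambda-1$. This is about $1.35$ for $\lambda=1$.

## 3 THE RELAXED CONTROL PROBLEM

Let $\mathcal R$ be the set of weakly* measurable maps $r$ from $\Omega$ to the probability measures on $\mathcal K$, with the weak* topology of $L^1(\Omega,C(\mathcal K))^*$. We denote by $f_R(x,y,r)$ and $L_R(x,y,r)$ the means of $f(x,y,\cdot)$ and $L(x,y,\cdot)$ with respect to $r(x)$. Replacing $f$ and $L$ by these means defines the state $y_r$ and the cost $J_R(r)$. The relaxed problem is
$$(RP_\delta)\qquad\text{minimize }J_R(r),\qquad r\in\mathcal R,\quad G(r):=\max_{x\in\bar\Omega}g(x,y_r(x))\le\delta .$$

The following facts are taken from Warga (1972) and from Theorem 3 of Casas (1996) and its proof. The set $\mathcal R$ is convex, compact and metrizable, and $\mathcal U$ is dense in it. The maps $r\mapsto y_r\in C(\bar\Omega)$ and $J_R$ are continuous. Thus $\|y_r\|\le M$, $\delta_0=\min_{\mathcal R}G$, and $(RP_\delta)$ has a solution for $\delta\ge\delta_0$. Furthermore, for $\delta'>\delta\ge\delta_0$,
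$$\inf(P_{\delta'})\le\inf(RP_\delta)\le\inf(P_\delta),\qquad \lim_{\delta'\searrow\delta}\inf(P_{\delta'})=\inf(RP_\delta). \tag{4}$$

**Lemma 2** *If a solution $r$ of $(RP_\delta)$ is the limit of relaxed controls $r_k$ with $G(r_k)<\delta$, then $\delta$ is stable.*

*Proof.* By (4), $\inf(P_{\delta'})\le J_R(r_k)$ whenever $\delta'>G(r_k)$. Therefore the left limit of $\inf(P_{\delta'})$ at $\delta$ is at most $J_R(r)$, which is the right limit. Since this function is nonincreasing, it is continuous at $\delta$. □

We will need a special case of the minimax inequality of Fan (1972).

**(F)** Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:C\times C\to\mathbb R$ is continuous, and affine in its second variable, then there is $\theta\in C$ such that $\Phi(\theta,\theta)\le\Phi(\theta,\theta')$ for all $\theta'\in C$.

The next lemma contains the main estimate. It is valid for any $0\le\alpha\le\beta$ in $L^2(\Omega)$, with $\zeta$ given by (3).

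**Lemma 3** *Let $F\in L^2(\Omega)$, and let $c,\tilde c,\theta$ be measurable, with $\alpha\le c,\tilde c\le\beta$ and $0\le\theta\le1$. Let $w,q\in H^1_0(\Omega)\cap H^2(\Omega)$ satisfy*
$$Aw+\tilde cw=F,\qquad Aq+cq=\theta F. \tag{5}$$
*Set $e=w-q$ and $W=\|w\|$, and assume that*
$$\theta=1\ \text{ a.e. in }\{Fe>0\},\qquad \theta=0\ \text{ a.e. in }\{Fe<0\}. \tag{6}$$
*Then $|q|\le W$ and $|e|\le W\zeta$ in $\bar\Omega$.*

*Proof.* The hypotheses are preserved when $w$, $q$ and $F$ change sign, so it is enough to prove upper bounds. By (6), $\theta F=F^+$ in $\{e>0\}$ and $\theta F=-F^-$ in $\{e<0\}$.

In $\{q>W\}$ we have $e<0$, hence $Aq=-cq-F^-\le0$. Applying (MP) to $q-W$ and using the symmetry, we get $|q|\le W$.

Subtracting the equations (5) gives
$$Ae\le cq-\tilde cw\qquad\text{a.e. in }\{e>0\}. \tag{7}$$
In $\{e>W\}$ we have $w>W+q\ge0$ and $q<w-W\le0$, so $Ae\le0$ there. Thus $e\le W$ by (MP).

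At each point, $w^++q^-$ is one of the numbers $0$, $w$, $-q$, $e$. Consequently $w^++q^-\le W$, and (7) yields
$$Ae+\beta e\le(\beta-\tilde c)w-(\beta-c)q\le(\beta-\alpha)(w^++q^-)\le(\beta-\alpha)W\qquad\text{a.e. in }\{e>0\}.$$
For $v=e-W\zeta$ the set $\{v>0\}$ is contained in $\{e>0\}$, and there $Av\le-\beta v\le0$. By (MP), $v\le0$. □

The set of relaxed states need not be convex. However, it stays close to each of its chords.

**Theorem 1** *Let $r,s\in\mathcal R$, $0<t\le1$ and $W=\|y_r-y_s\|$. There is a measurable $\theta:\Omega\to[0,1]$ such that the control $r_t=(1-t\theta)r+t\theta s$ satisfies*
$$\|y_{r_t}-y_r\|\le tW,\qquad |y_{r_t}-(1-t)y_r-ty_s|\le tW\zeta\ \text{ in }\bar\Omega. \tag{8}$$

*Proof.* Put $w=y_r-y_s$ and $F=f_R(x,y_r,r)-f_R(x,y_r,s)$. Let $C=\{\theta\in L^\infty(\Omega):0\le\theta\le1\}$, with the weak* topology. For $\theta\in C$ define
$$r^\theta=(1-t\theta)r+t\theta s,\qquad q_\theta=(y_r-y_{r^\theta})/t .$$
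The map $\theta\mapsto q_\theta\in C(\bar\Omega)$ is continuous. Applying (F) to
$$\Phi(\theta,\theta')=-\int_\Omega F\,(w-q_\theta)\,\theta'\,dx,$$
we find $\theta$ such that (6) holds with $e=w-q_\theta$. The state equations give
$$Aw=F+f_R(x,y_r,s)-f_R(x,y_s,s),$$
$$tAq_\theta=t\theta F+f_R(x,y_r,r^\theta)-f_R(x,y_{r^\theta},r^\theta).$$
Since $f_R$ inherits (2), these equations have the form (5), with $c$ and $\tilde c$ difference quotients of $-f_R$. Finally, $y_{r^\theta}=y_r-tq_\theta=(1-t)y_r+ty_s+te$, so (8) follows from Lemma 3. □

**Remark 2** For the ordinary segment $\theta\equiv1$, the direct estimate of $e$ involves the solution of $A\xi+\alpha\xi=\beta-\alpha$ in place of $\zeta$. That function is below 1 only for weak nonlinearities, whereas $\zeta<1$ always. The feedback (6) is what removes the smallness condition.

Since $r_t\to r$ as $t\to0$, we obtain a first test for stability.

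**Corollary 1** *Assume that $g$ is convex in $y$. Let $s\in\mathcal R$ and $D\ge0$ be such that $\|y_r-y_s\|\le D$ whenever $G(r)\le\delta$. If $g(x,y_s(x)\pm D\zeta(x))<\delta$ in $\bar\Omega$ for both signs, then $\delta$ is stable.*

*Proof.* By convexity $G(s)<\delta$, so $\delta>\delta_0$. Let $r$ solve $(RP_\delta)$. By (8), $y_{r_t}=(1-t)y_r+t(y_s+e)$ with $|e|\le D\zeta$. Hence $G(r_t)<\delta$, and Lemma 2 applies. □

## 4 STABILITY OF THE CONTROL PROBLEM

In the rest of the paper $g(x,y)=|y-y_d(x)|$, with $y_d\in C(\bar\Omega)$. Thus $\delta_0$ is the distance from $y_d$ to the set of relaxed states. We set
$$\gamma(\delta)=(1-\tau)\delta-(1+\tau)\delta_0=(1-\tau)(\delta-\kappa\delta_0),$$
$$\Xi(t)=2t\|\phi_M\|_{L^1}+\int_\Omega\max|L(x,y_1,u)-L(x,y_2,u)|\,dx,$$
where the maximum is taken over $u\in\mathcal K$ and $y_1,y_2\in[-M,M]$ with $|y_1-y_2|\le2Mt$. The function $\Xi$ is nondecreasing, and $\Xi(t)\to0$ as $t\to0$ by dominated convergence. We say that $L$ is Lipschitz in $y$ if it has a Lipschitz constant on $[-M,M]$ that is independent of $u$ and integrable in $x$. In that case $\Xi(t)\le Ct$.

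**Theorem 2** *Every level $\delta>\kappa\delta_0$ is stable and satisfies $\inf(P_\delta)=\inf(RP_\delta)$. Moreover,*
$$0\le\inf(P_\delta)-\inf(P_{\delta'})\le\Xi\Big(\frac{\delta'-\delta}{\gamma(\delta)}\Big)\qquad\text{for }\delta'>\delta>\kappa\delta_0. \tag{9}$$
*If $L$ is Lipschitz in $y$, the optimal cost is therefore locally Lipschitz in $(\kappa\delta_0,\infty)$.*

*Proof.* Let $r$ solve $(RP_{\delta'})$, take $s$ with $G(s)=\delta_0$, and put $t=(\delta'-\delta)/\gamma(\delta)$. Suppose first that $t\le1$, and let $r_t$ be given by Theorem 1. Since $W\le\delta'+\delta_0$,
$$G(r_t)\le(1-t)\delta'+t\delta_0+t\tau(\delta'+\delta_0)=\delta'-t\gamma(\delta')\le\delta'-t\gamma(\delta)=\delta .$$
Since also $\|y_{r_t}-y_r\|\le2Mt$,
$$J_R(r_t)-J_R(r)=\int_\Omega\big[L_R(x,y_{r_t},r_t)-L_R(x,y_r,r_t)\big]dx+t\int_\Omega\theta\,\big[L_R(x,y_r,s)-L_R(x,y_r,r)\big]dx\le\Xi(t).$$
If $t>1$, both conclusions hold with $s$ in place of $r_t$.

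This proves (9) for the relaxed problems, so $\inf(RP_\delta)$ is continuous in $(\kappa\delta_0,\infty)$. By (4),
$$\inf(RP_\delta)\le\inf(P_\delta)\le\inf(RP_{\delta''})\qquad\text{for }\kappa\delta_0<\delta''<\delta .$$
Letting $\delta''\nearrow\delta$, we see that the two optimal costs coincide in that interval. □

**Corollary 2** *Assume that $\partial_yf$ exists and is a Carathéodory function. Let $\delta>\kappa\delta_0$ and $G(r)\le\delta$. Then there is $\hat r\in\mathcal R$ such that the solution $z\in H_0^1(\Omega)$ of*
$$Az=(\partial_yf)_R(x,y_r,r)\,z+f_R(x,y_r,\hat r)-f_R(x,y_r,r)$$
*satisfies $\|y_r+z-y_d\|\le\delta-\gamma(\delta)$.*

*Proof.* Take $s$ with $G(s)=\delta_0$, and let $c=-(\partial_yf)_R(x,y_r,r)$, so that $\alpha\le c\le\beta$. Repeat the proof of Theorem 1, now defining $q_\theta\in H^1_0(\Omega)$ by $Aq_\theta+cq_\theta=\theta F$. For $\hat r=(1-\theta)r+\theta s$ we have $z=-q_\theta$, hence $y_r+z=y_s+e$. By Lemma 3,
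$$\|y_r+z-y_d\|\le\delta_0+\tau(\delta+\delta_0)=\delta-\gamma(\delta).\qquad □$$

If $\mathcal K$ is convex and $f$ is affine in $u$, we may replace $\hat r$ by its barycenter. Corollary 2 then gives the usual linearized Slater condition, with a margin independent of the feasible control.

For smooth nonlinearities that do not involve the control, the interval containing the unstable levels has length $O(\delta_0^2)$.

**Corollary 3** *Let $f(x,y,u)=b(x,u)-d(x,y)$, where $\partial_yd(x,\cdot)$ is Lipschitz on $[-M,M]$ with a constant $\ell$ independent of $x$. Let $\xi\in H^1_0(\Omega)$ solve $A\xi=1$. Then every unstable level satisfies*
$$\delta\le\delta_0+\ell\,\|\xi\|\,(\kappa+1)^2\delta_0^2 .$$

*Proof.* Apply Theorem 1 to a solution $r$ of $(RP_\delta)$ and to $s$ with $G(s)=\delta_0$. The coefficients $c$ and $\tilde c$ in its proof are means of $\partial_yd$ over intervals of length at most $W$ with one end at $y_r(x)$. Hence $|c-\tilde c|\le\ell W$.

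We use Lemma 3 again, with $\min(c,\tilde c)$ and $\max(c,\tilde c)$ in place of $\alpha$ and $\beta$. By (MP) the corresponding $\zeta$ is at most $\ell W\xi$, so $|e|\le\ell W^2\xi$. Therefore
$$G(r_t)\le\delta-t\big[\delta-\delta_0-\ell\|\xi\|(\delta+\delta_0)^2\big].$$
If $\delta$ is unstable, the bracket is not positive by Lemma 2, and $\delta\le\kappa\delta_0$ by Theorem 2. □

To apply Theorem 2 we need an upper bound for $\delta_0$, and any control provides one. A single equation with a relay term gives a bound that loses at most a factor 2. The comparison argument is the classical one for monotone graphs; see Brezis and Strauss (1973).

**Theorem 3** *For each $v\in C(\bar\Omega)$ there is a unique relaxed state $y=\Pi v$ such that*
$$Ay=\min_{u\in\mathcal K}f(x,y,u)\ \text{ a.e. in }\{y>v\},\qquad Ay=\max_{u\in\mathcal K}f(x,y,u)\ \text{ a.e. in }\{y<v\}. \tag{10}$$
*The map $\Pi$ is a nonexpansive retraction of $C(\bar\Omega)$ onto the set of relaxed states, and*
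$$\delta_0\le\|\Pi y_d-y_d\|\le2\delta_0 .$$

*Proof.* Apply (F) in $\mathcal R$ to $\Phi(r,s)=\int_\Omega(y_r-v)f_R(x,y_r,s)\,dx$. By measurable selection, the resulting $r$ minimizes the integrand at almost every point. This is (10).

Let $y_i=y_{r_i}$ satisfy (10) for $v_i$, $i=1,2$. Where $y_1-y_2>\|v_1-v_2\|$, either $y_1>v_1$ or $y_2<v_2$. In the first case
$$Ay_1\le f_R(x,y_1,r_2)\le f_R(x,y_2,r_2)=Ay_2 .$$
In the second case $Ay_2\ge f_R(x,y_2,r_1)\ge Ay_1$. By (MP) and symmetry, $\|y_1-y_2\|\le\|v_1-v_2\|$, which also gives uniqueness.

Clearly $\Pi y_s=y_s$ for all $s\in\mathcal R$. Taking $G(s)=\delta_0$, we obtain $\|\Pi y_d-y_d\|\le\|\Pi y_d-\Pi y_s\|+\|y_s-y_d\|\le2\delta_0$. □

## 5 OPTIMALITY OF THE CONSTANT

We now show that unstable levels can occur anywhere in the open interval left by Theorem 2. The example rests on a linear construction.

**Lemma 4** *Let $0<\lambda<\tau_*<1$. There are a positive $a\in C^\infty(\bar\Omega)$ and functions $\alpha,\beta,c,\tilde c,F,\mu\in L^\infty(\Omega)$, with $0\le\alpha\le c,\tilde c\le\beta$ and $\mu\ne0$, having the following property. For $A=-\operatorname{div}(a\nabla\,\cdot)$, the solutions in $H^1_0(\Omega)$ of*
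$$A\zeta+\beta\zeta=\beta-\alpha,\qquad Aw+\tilde cw=F,\qquad Ap+cp=\mu \tag{11}$$
*satisfy*
$$\|\zeta\|<\tau_*,\qquad \pm w>\lambda\|w\|\ \text{ on }\operatorname{supp}\mu^\pm,\qquad \pm p<0\ \text{ on }\operatorname{supp}F^\pm. \tag{12}$$

*Proof.* *Step 1: a problem on a circle.* We first obtain (11) and (12) on $\mathbb R/2\mathbb Z$, with $A=-d^2/d\sigma^2$ and with measures as data. Fix $\lambda<\lambda_1<\tau_1<\tau_*$ and put $k=\tau_1/(1-\tau_1)$. Let $\delta_{[\sigma]}$ be the Dirac mass at $\sigma$, and let $E_\sigma=\delta_{[\sigma]}+\delta_{[\sigma+1]}$. For small $\varepsilon>0$ define
$$\alpha=\varepsilon^{-2}E_0,\qquad c=\alpha+\frac k\varepsilon E_\varepsilon,\qquad \tilde c=\alpha+\frac k\varepsilon E_{1-\varepsilon},\qquad \beta=c+\tilde c-\alpha .$$

Consider the 1-periodic function that equals $2\varepsilon\tau_1$ at $0$, equals $\tau_1(1+2\varepsilon)$ on $[\varepsilon,1-\varepsilon]$, and is affine in between. It is a supersolution of the equation for $\zeta$. Indeed, at $0$ the two terms on the left cancel. At $\varepsilon$ and at $1-\varepsilon$ they have total mass at least $\tau_1(1+k)/\varepsilon=k/\varepsilon$. Hence $0\le\zeta\le\tau_1(1+2\varepsilon)$.

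Let $w$ satisfy $w(\sigma+1)=-w(\sigma)$ and be affine on $[0,1-\varepsilon]$ and on $[1-\varepsilon,1]$, with
$$w(0)=1,\qquad w(1-\varepsilon)=-\frac{1-2\varepsilon}{1+k(1-\varepsilon)} .$$
The jump of $w'$ at $1-\varepsilon$ equals $(k/\varepsilon)\,w(1-\varepsilon)$, and $w$ attains its maximum $\|w\|=1$ at $0$. Therefore
$$-w''+\tilde cw=F:=F_0(\delta_{[0]}-\delta_{[1]})\qquad\text{with }F_0>0 .$$
As $\varepsilon\to0$, we have $w(\sigma)\to1-(2-\tau_1)\sigma$ for $0<\sigma<1$. Put $\sigma_*=(1-\lambda_1)/(2-\tau_1)\in(0,1)$. Then
$$w(\sigma_*)\to\lambda_1,\qquad w(1-\sigma_*)\to\tau_1-\lambda_1>0 .$$

Take $\mu=\delta_{[\sigma_*]}-\delta_{[\sigma_*+1]}$. By uniqueness, $p(\sigma+1)=-p(\sigma)$. The reflection $\sigma\mapsto1-\sigma$ exchanges $c$ and $\tilde c$, so $q(\sigma)=-w(1-\sigma)$ solves $-q''+cq=F$. The identity $\int p\,dF=\int q\,d\mu$ then reads
$$F_0\,p(0)=-w(1-\sigma_*).$$
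Thus (12) holds for small $\varepsilon$, which we now fix.

*Step 2: smooth data.* Convolve all six measures with the same nonnegative mollifier of small support, and add the same small positive constant to $\alpha,\beta,c,\tilde c$. The bilinear forms remain uniformly coercive on $H^1$ of the circle. By the compact embedding into the continuous functions, the solutions converge uniformly as the regularization vanishes. Hence (12) holds on the circle with smooth data and $\alpha>0$.

*Step 3: passage to $\Omega$.* Let $R\Subset\Omega$ be an annulus if $n=2$, and a solid torus of revolution if $n=3$. Let $\rho$ be the distance to its center or axis, $\pi\sigma$ the polar angle, and $\nu$ the outer normal of $R$. We define the six data in $\Omega$ as $(\pi\rho)^{-2}$ times the data of Step 2 in $R$, and as zero outside $R$. For the moment, take $a=1$ in $R$ and $a=\eta$ outside, with $0<\eta\le1/2$.

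Write any of the equations (11) as $Av+Vv=H$, and let $v_0(\sigma)$ be the corresponding solution on the circle. Choose $\tilde v\in C_c^\infty(\Omega)$ equal to $v_0$ near $\bar R$. Since $\Delta v_0=(\pi\rho)^{-2}v_0''$ and $\partial_\nu v_0=0$ on $\partial R$,
$$(A+V)(v-\tilde v)=\eta\,\mathbf 1_{\Omega\setminus R}\,\Delta\tilde v .$$

To construct a barrier, take a ball $B\supset\bar\Omega$. Let $\chi_0\ge0$ solve $-\Delta\chi_0=2$ in $B\setminus\bar R$ and vanish on $\bar R\cup\partial B$. Choose $\chi_1\in C^\infty(\bar\Omega)$ with $\partial_\nu\chi_1\ge2\partial_\nu\chi_0\ge0$ on $\partial R$, where the derivative of $\chi_0$ is taken from outside. After adding a constant, we have $\chi_1\ge0$ in $\bar\Omega$ and $-\Delta\chi_1+\alpha\chi_1\ge0$ in $R$.

For $\chi=\chi_0+\eta\chi_1$, the distribution $(A+V)\chi$ is nonnegative in $R$ and equals $\eta(2-\eta\Delta\chi_1)$ outside $\bar R$. On $\partial R$ it has the surface density
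$$\eta\,[(1-\eta)\partial_\nu\chi_1-\partial_\nu\chi_0]\ge0 .$$
So $(A+V)\chi\ge\eta\mathbf 1_{\Omega\setminus R}$ for small $\eta$. The weak maximum principle gives $|v-\tilde v|\le\|\Delta\tilde v\|\chi$, and therefore $v=v_0+O(\eta)$ uniformly on $\bar R$. Outside $\bar R$ the function $v$ is harmonic, so $\|v\|$ is attained on $\bar R$. Consequently (12) holds for some small $\eta$.

Finally, approximate $a$ almost everywhere by smooth functions with values in $[\eta,1]$. The solutions converge weakly in $H^1_0(\Omega)$ and are bounded in a Hölder space on $\bar\Omega$ (Gilbarg and Trudinger, 1983, Chapter 8). Hence they converge uniformly, and (12) is preserved. □

**Theorem 4** *Let $\Omega$ be as in Section 2, $0<\tau_*<1$ and $1<\kappa'<(1+\tau_*)/(1-\tau_*)$. There are an operator $A=-\operatorname{div}(a\nabla\,\cdot)$ with smooth positive $a$, a function $f$ satisfying (2) with $\tau<\tau_*$, and $y_d\in C(\bar\Omega)$ such that, for $\mathcal K=\{0,1\}$ and $L=u$, we have $\delta_0>0$ and the level $\kappa'\delta_0$ is unstable.*

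*Proof.* Choose $\lambda\in(0,\tau_*)$ with $(1+\lambda)/(1-\lambda)>\kappa'$. Take the data of Lemma 4, and scale $F$ so that $\|w\|=1$. Let $T_\varepsilon(y)=\max(-\varepsilon,\min(\varepsilon,y))$, and define
$$f(x,y,u)=uF-\tilde cy-(c-\tilde c)T_\varepsilon(y),\qquad \delta^*=\frac{1+\lambda}2,\qquad y_d=\frac{\delta^*}{\lambda}T_\lambda(w).$$
The slope of $-f$ is $c$ for $|y|<\varepsilon$ and $\tilde c$ for $|y|>\varepsilon$, so (2) holds.

We have $\|w-y_d\|\le(1-\lambda)/2$. The state of $u\equiv1$ tends uniformly to $w$ as $\varepsilon\to0$. Hence we can fix $\varepsilon>0$ so that $\delta^*>\kappa'\delta_0$.

The control $u\equiv0$ has state $0$, and $\|y_d\|=\delta^*$. Thus $\inf(P_{\delta^*})=0$. Now let $u$ be feasible for a level smaller than $\delta^*$. Since $y_d=\pm\delta^*$ on $\operatorname{supp}\mu^\pm$, we have $\pm y_u>0$ there, and so $\int_\Omega\mu y_u\,dx>0$. If $\|y_u\|\le\varepsilon$, then $Ay_u+cy_u=uF$, and (12) gives the contradiction
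$$\int_\Omega\mu y_u\,dx=\int_\Omega u\,pF\,dx\le0 .$$
By the monotonicity of $f$, it follows that
$$\varepsilon<\|y_u\|\le C\|uF\|_{L^2}\le C'J(u)^{1/2}.$$
Hence $\inf(P_\delta)\ge(\varepsilon/C')^2$ for all $\delta<\delta^*$, and the optimal cost jumps at $\delta^*$.

To obtain exactly the ratio $\kappa'$, replace $y_d$ by $ty_d$, with $t\ge1$. The same argument gives a jump at $t\delta^*$. The threshold $\delta_0(t)$ is continuous in $t$, and it is positive by Theorem 2. It also satisfies $t\delta^*-M\le\delta_0(t)\le t\delta^*$. So the ratio $t\delta^*/\delta_0(t)$ exceeds $\kappa'$ at $t=1$ and tends to $1$ as $t\to\infty$. For some $t$ it equals $\kappa'$. □

**Remark 3** In particular, no absolute constant can replace $\kappa$ in Theorem 2. The example uses a variable coefficient and $\alpha\neq0$, and what fails in it is continuity from the left. We do not claim that $\kappa$ is optimal for each fixed operator, or for the absence of a relaxation gap alone.

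## 6 NUMERICAL APPROXIMATION OF THE CONTROL PROBLEM

We use the discretization of Casas (1996, Section 4). Assume that we are given a regular, quasi-uniform family of triangulations of convex polytopes $\Omega_h$ that exhaust $\Omega$ and have their boundary vertices on $\Gamma$. Let $\mathcal U_h$ be the set of elementwise constant $\mathcal K$-valued controls, extended to $\Omega$ as in that paper. Let $y_h(u_h)$ be the piecewise linear Galerkin solution of (1), extended by zero. Problem $(P_{\delta h})$ consists in minimizing
$$J_h(u_h)=\int_{\Omega_h}L(x,y_h(u_h),u_h)\,dx$$
over the controls $u_h\in\mathcal U_h$ such that $|y_h(u_h)-y_d|\le\delta$ at the vertices.

We take two facts from the proofs of Theorems 4 and 5 of Casas (1996). First, each $u\in\mathcal U$ is the almost everywhere limit of controls $u_h\in\mathcal U_h$. Second, if $u_h\to r$ in $\mathcal R$ along a sequence $h\to0$, then $y_h(u_h)\to y_r$ uniformly and $J_h(u_h)\to J_R(r)$. Since $\mathcal R$ is compact and $\mathcal U$ is dense in it, the Hausdorff distance between the compact sets
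$$\{(y_h(u_h),J_h(u_h)):u_h\in\mathcal U_h\}\qquad\text{and}\qquad\{(y_r,J_R(r)):r\in\mathcal R\}$$
tends to zero in the maximum norm of $C(\bar\Omega)\times\mathbb R$. Let $\varepsilon_h$ be this distance plus $\|y_d-I_hy_d\|_{C(\bar\Omega_h)}$, where $I_h$ is the nodal interpolation operator. Then $\varepsilon_h\to0$, and $\varepsilon_h$ does not depend on $\delta$.

**Theorem 5** *Let $\bar\delta>\kappa\delta_0$. There is $\bar h>0$ such that, for all $h\le\bar h$ and all $\delta\ge\bar\delta$, problem $(P_{\delta h})$ has a solution and*
$$|\inf(P_{\delta h})-\inf(P_\delta)|\le\varepsilon_h+\Xi\big(2\varepsilon_h/\gamma(\bar\delta)\big).$$
*The right hand side is $O(\varepsilon_h)$ if $L$ is Lipschitz in $y$. For each such $\delta$, every limit point in $\mathcal R$ of discrete solutions, as $h\to0$, solves $(RP_\delta)$.*

*Proof.* Since $|y_d|\le\delta_0<\bar\delta$ on $\Gamma$, we can choose $\bar h$ so that $|y_d|\le\bar\delta$ in $\bar\Omega\setminus\Omega_h$ and $\varepsilon_h\le\gamma(\bar\delta)/2$ for $h\le\bar h$. Then $\gamma(\delta-\varepsilon_h)\ge\gamma(\bar\delta)/2>0$.

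A solution of $(RP_{\delta-\varepsilon_h})$ is matched within $\varepsilon_h$, in state and cost, by a discrete control. That control is feasible for $(P_{\delta h})$, which therefore has a solution by compactness.

Conversely, a feasible $u_h$ satisfies $|y_h(u_h)-I_hy_d|\le\delta$ in $\bar\Omega_h$ and $|y_h(u_h)-y_d|\le\delta$ outside. So it is matched by a relaxed control with $G\le\delta+\varepsilon_h$. Hence
$$\inf(RP_{\delta+\varepsilon_h})-\varepsilon_h\le\inf(P_{\delta h})\le\inf(RP_{\delta-\varepsilon_h})+\varepsilon_h ,$$
and the estimate follows from Theorem 2.

By the convergence of the states and costs, every limit point of discrete solutions is feasible for $(RP_\delta)$ and has cost $\inf(P_\delta)=\inf(RP_\delta)$. □
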